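# The Price of Least Squares in Contextual MDPs: A Tight $S^{3/2}$ Bound via Hidden Depletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Hu and Simchi-Levi (2024) reduced stochastic Contextual Markov Decision Processes (CMDPs) to offline density estimation and asked whether offline regression can take its place. We determine what this substitution costs in the numbers of states $S$ and actions $A$. A learner that accesses a realizable model class $\mathcal M$ only through least squares fits to its observations needs
$$\widetilde\Omega\big((SA+S^{3/2}A^{1/2})\log|\mathcal M|\big)$$
episodes, already for constant accuracy and a logarithmic horizon $H$. Maximum likelihood needs only $\widetilde O(SA\log|\mathcal M|)$ in this regime. The lower bound holds for exact empirical risk minimization, for targets and weights chosen after seeing the data, and for superpolynomially many oracle calls. We match it, up to $\mathrm{poly}(H,1/\varepsilon)$ and logarithmic factors at accuracy $\varepsilon$, with an efficient algorithm whose number of calls does not depend on $S$. For reward-free learning, the corresponding tight answer is $S^2A\log|\mathcal M|$.

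## 1 Introduction

In a CMDP, each episode begins with a random context that determines the transitions and rewards. Contexts may never repeat, so the learner has to generalize through a model class $\mathcal M$. An oracle-efficient learner uses this class only by calling a supervised learning routine.

For contextual bandits, least squares regression is enough to attain the optimal rate (Simchi-Levi and Xu, 2022). For CMDPs, the LOLIPOP algorithm of Qian et al. (2024) uses density estimation. Its analysis needs a Hellinger guarantee to ensure that the states it expects to visit are really visited. Its authors leave open whether regression, which controls only a 2-norm, could be used. We study the quantitative form of their question:

*How many episodes does the best possible reduction from CMDPs to least squares regression need?*

Earlier results leave a wide gap. Levy and Mansour (2022) give a square-loss reduction whose sample complexity scales as $S^{15}A^2$. With a log-loss oracle for the transitions, the optimal dependence is $SA$ (Levy et al., 2026a,b).

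Two answers look natural. Converting a 2-norm bound to total variation loses a factor $S$ in sample size, which suggests $S^2A$. Regressing directly on the value of the next state avoids that conversion, which suggests $SA$. For $A\ll S$, the answer lies strictly between them.

**Table 1.** Dependence of the sample complexity on $S$ and $A$. Factors in $H$, $1/\varepsilon$, the class complexity and logarithms are omitted. Regret bounds are converted to sample bounds.

| Result | Oracle for transitions | Episodes | Extra assumption |
|---|---|---|---|
| Qian et al. (2024) | Maximum likelihood | $O(S^4A^3)$ | None |
| Levy et al. (2026a,b) | Maximum likelihood | $O(SA)$ | None |
| Levy and Mansour (2022) | Least squares | $O(S^{15}A^2)$ | None |
| Levy and Mansour (2023) | Least squares | $O(S^3A/p_{\min}^2)$ | Reachability $p_{\min}$ |
| **This work** | Least squares | $\Theta(SA+S^{3/2}A^{1/2})$ | None |
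| **This work**, reward-free | Least squares | $\Theta(S^2A)$ | None |

We show that the answer is governed by
$$\Gamma:=SA+S^{3/2}A^{1/2}.$$
There are three technical ingredients.

1. **Hidden depletion.** In the hard instance, ordinary transitions are nearly uniform but avoid a secret set of $k$ states. One state-action pair out of $SA$ leads into that set. In squared 2-norm, the two deviations from uniform contribute about $k/S^2$ and $1/(SAk)$. Both equal $S^{-3/2}A^{-1/2}$ when $k=\sqrt{S/A}$.
2. **Memorizing decoys.** The class also contains uninformative models that can fit a few observations exactly. We prove that these beat the true model with high probability, whatever targets and weights the learner chooses.
3. **Certified occupancy measures.** A 2-norm guarantee leaves a few states that are wrongly believed to be visited, and does not say which. Our algorithm certifies coverage in a way that survives the loss of any small set of them.

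The same tools settle the dependence on $S$ and $A$ for the reward-free CMDP problem of Qian et al. (2024). Under least squares, it is polynomially harder than finding a good policy.

## 2 Preliminaries

### 2.1 Problem Setup

There are $S$ states, $A\ge2$ actions, $H$ layers, a fixed start state $s^1$ and a context space $\mathcal C$. A *row* is a tuple $x=(c,h,s,a)$. A model $M$ gives each row a next-state distribution $P_M(x)$ and a reward distribution on $[0,1]$ with mean $r_M(x)$. By convention, rows of layer $H$ lead to $s^1$ in every model. The total reward of an episode is at most $1$.

In episode $t$, the learner sees an independent context $c_t\sim\mathcal D$ and runs a policy $\pi_t$ in the true model $M_\star$. Policies may depend on the history of the episode. Write $V_\star(\pi,c)$ for the value of $\pi$ and $V_\star(c)$ for the optimal value. The regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\big(V_\star(c_t)-V_\star(\pi_t,c_t)\big).$$
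A family $\{\pi_c\}$ is *$\varepsilon$-optimal* if $\mathbb E_c[V_\star(c)-V_\star(\pi_c,c)]\le\varepsilon$.

**Assumption 2.1 (Realizability).** $M_\star$ belongs to the finite class $\mathcal M$.

### 2.2 Least Squares Oracles

Each step yields an *observation* $(x,r,y)$, consisting of the row, the reward and the next state. A *test* is a pair $\psi=(\gamma,g)\in\mathbb R\times\mathbb R^S$. It gives the observation the label $\gamma r+g(y)$. Model $M$ predicts this label by
$$f_M(x,\psi)=\gamma\, r_M(x)+\langle P_M(x),g\rangle .$$

**Definition 2.1 (Least squares oracle).** The input is a finite list of past observations $(x_i,r_i,y_i)$, with repetitions allowed, and a test $\psi_i=(\gamma_i,g_i)$ for each. The output is a model in
$$\operatorname*{argmin}_{M\in\mathcal M}\ \sum_i\big(f_M(x_i,\psi_i)-\gamma_ir_i-g_i(y_i)\big)^2 .$$
Ties are broken by a fixed ordering of $\mathcal M$, which is part of the instance.

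A *least squares learner* knows $\mathcal C,S,A,H$ and $|\mathcal M|$, and accesses $\mathcal M$ only by calling this oracle between episodes. It receives each returned model in full. It may randomize, reuse data and compute without limit.

The definition covers regression on next-state indicators and value-targeted regression. It also covers arbitrary nonnegative weights, which can be absorbed into the tests. The oracle satisfies the usual statistical guarantee (Lemma A.1), so our lower bounds apply to any reduction that relies only on that guarantee. Our upper bounds use the oracle only through it.

**Additional notation.** Let $P_0$ be the uniform distribution on states, $e_y$ the point mass at $y$, and $t_+=\max\{t,0\}$. Unmarked norms are Euclidean. For a vector $b$ and a set $U$, let $b(U)=\sum_{s\in U}b_s$. The true layer-$h$ occupancy measure of a policy or mixture $p$ is $d_h^p$.

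## 3 Related Works

**Contextual MDPs with offline oracles.** Table 1 lists the closest upper bounds. Hu et al. (2026) further reduce the number of planning calls in the approach of Qian et al. (2024). The regret lower bounds of Levy and Mansour (2023) and Levy et al. (2026b) scale as $\sqrt{SAT}$. They are information-theoretic and therefore do not distinguish between oracles.

**Limits of regression.** Golowich et al. (2024) separate exploration from regression in block MDPs, both cryptographically and against an oracle that may return any accurate predictor. Rohatgi and Foster (2025) identify two-context regression as a minimal oracle for reward-free learning in that setting. Those results concern large observation spaces and superpolynomial gaps. In tabular CMDPs regression is polynomially sufficient, and the question is the exponent. Foster and Krishnamurthy (2021) show that least squares fails to give first-order guarantees, which is a different weakness.

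**Techniques we borrow.** The hard instance is a combination lock with perturbations in the style of Paninski (2008). Its reward-free variant follows the design of Jin et al. (2020). The algorithm uses value-targeted regression (Ayoub et al., 2020) and state-wise exponential weights (Even-Dar et al., 2009). It rewards poorly covered states, as do Agarwal et al. (2020), Luo et al. (2021) and Levy et al. (2026a). Trimming estimated occupancies comes from Mhammedi et al. (2023) and the trusted occupancy measures of Qian et al. (2024).

## 4 Main Results and Constructions

We state the two theorems and then describe the hard instance and the algorithm. The lemmas of this section are proved in Appendix B and the theorems in Appendix C.

### 4.1 Main Results

The integer $K$ below controls the size of the class.

**Theorem 4.1 (Lower bound).** There is a universal constant $c_0>0$ such that the following holds. Let $S\ge1/c_0$, $K\ge1$, $H\ge\log_A(K\Gamma)+2$, and
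$$1\le T\le c_0K\Gamma/H .$$
For every least squares learner that plays $T$ episodes and makes at most $c_0e^{c_0K/H}$ calls, there is a realizable instance with $\log|\mathcal M|=O(K\log(KSA))$ on which:

- $V_\star(c)=1$ for every context $c$;
- $\mathbb E\,\mathrm{Reg}(T)\ge0.9\,T$;
- the learner's output policy has expected value at most $0.1$.

**Theorem 4.2 (Upper bound).** For $\varepsilon,\delta\in(0,1/2)$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses
$$\Gamma\,\log(|\mathcal M|/\delta)\cdot\mathrm{poly}(H,1/\varepsilon,\log A)$$
episodes and $\mathrm{poly}(H,1/\varepsilon,\log A)$ oracle calls. Apart from these calls, it runs in time $\mathrm{poly}(H,S,A,1/\varepsilon)$ per episode.

Take the smallest horizon allowed in Theorem 4.1, which is logarithmic. The theorem covers any fixed polynomial number of calls once $K$ exceeds a large multiple of $\log^2(SA)$. At constant accuracy, the two theorems then give sample complexity $\widetilde\Theta(\Gamma\log|\mathcal M|)$.

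It also follows that a regret bound $\sqrt{\mathrm{poly}(H)\,Z(S,A)\,T\log|\mathcal M|}$ for such a learner must have $Z=\widetilde\Omega(\Gamma)$. With maximum likelihood, $Z=SA$ is attainable up to logarithms.

### 4.2 The Hard Instance and Its Properties

We describe the case $A\le S$. The simpler case $A>S$ is treated in Appendix C.

Let $\mathcal D$ be uniform on $100T^2$ contexts, and put
$$h_0=\lceil\log_AS\rceil+1,\qquad k=\lceil100\sqrt{S/A}\rceil .$$
Number states and actions from $0$, with $s^1=0$. Below layer $h_0$, action $a$ moves state $s$ to $(sA+a)\bmod S$. The learner can therefore choose its state at layer $h_0$.

For disjoint $k$-sets of states $U,D$ and $\omega\in(0,1]$, define
$$P^\omega_{U,D}(y)=\frac{1+\omega\mathbf 1\{y\in D\}-\omega\mathbf 1\{y\in U\}}{S}.$$

**The true model.** For each context, draw the following hidden data independently and uniformly:

- a *key* $(s^\star,a^\star_{h_0},\dots,a^\star_H)$, with $U_{h_0}:=\{s^\star\}$;
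- disjoint $k$-sets $U_h,D_h$ for each $h_0<h\le H$.

A row in layer $h\ge h_0$ is *on track* if $s\in U_h$ and $a=a_h^\star$. For $h_0\le h<H$, an on-track row moves uniformly into $U_{h+1}$. Every other row of that layer follows $P^1_{U_{h+1},D_{h+1}}$, which never enters $U_{h+1}$. On-track rows of layer $H$ pay $1$, and all other rewards are $0$. An episode is thus rewarded exactly when it follows the key.

**The decoys.** The reference model $M_0$ has the same transitions below layer $h_0$, transitions $P_0$ in layers $h_0\le h<H$, and zero rewards. A *decoy* is $M_0$ with at most $K$ rows altered. An altered row below layer $H$ moves to one fixed state, and an altered row in layer $H$ pays $1$. The class $\mathcal M$ lists all decoys, followed by $M_\star$.

In the *null run*, the learner interacts with $M_\star$ but the oracle minimizes over decoys only. The oracle's answers are then functions of the transcript, in which we include the learner's randomness.

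To describe the posterior of a visited row, let $\mathcal P(y,q,\omega)$ be the law of the following random distribution.

- With probability $q$, it is uniform on a uniformly random $k$-set $U$ containing $y$.
- Otherwise it is $P^\omega_{U,D}$, where $(U,D)$ has probability proportional to $P^\omega_{U,D}(y)$.

**Lemma 4.3.** In the null run, an episode with a new context is rewarded with probability $1/(SA^{H-h_0+1})$. Given a transcript with distinct contexts and zero rewards:

1. the hidden data of different contexts are independent;
2. for each observation $(x,0,y)$ in a layer $h_0\le h<H$, the distribution $P_{M_\star}(x)$ has law $\mathcal P(y,q,1)$ for some $q\le1/(SA)$.

The next lemma is the core of the lower bound. It says that no choice of tests gives the true model much advantage over $M_0$ on one observation. The matrix $G$ has the tests as its rows, and it may depend on $y$.

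**Lemma 4.4.** Let $\lambda=10^{-4}$, $1\le k\le\lambda S$, $\omega\in(0,1]$ and $q\le\lambda\omega^2(k/S)^2$. Draw $P\sim\mathcal P(y,q,\omega)$. For any fixed real matrix $G$ with $S$ columns, set $\ell=\|G(P_0-e_y)\|^2$ and $L=\|G(P-e_y)\|^2$. Then
$$\mathbb E\exp\big(\lambda(\min\{\ell,1\}-L)\big)\le1+\omega^2k/S^2 .$$

### 4.3 The Algorithm and Its Components

Every object below is a function of the context, which we suppress. Write $P_h$ and $r_h$ for the true transitions and mean rewards. Set
$$\zeta=\frac{\varepsilon}{56H^4},\quad \theta=\min\Big\{1,\sqrt{\frac AS}\Big\},\quad \alpha=\frac\zeta S,\quad \beta=\frac{\theta}{2S},$$
$$\Lambda=\frac{4S}\zeta,\quad \mathcal E=\frac{\zeta^3}{16H^2\Gamma},\quad I=\Big\lceil\frac{\log A}{\zeta^2}\Big\rceil .$$
The choice of $\theta$ gives
$$S^2\theta\le\Gamma,\qquad SA/\theta\le\Gamma,\qquad \theta\ge1/S. \tag{1}$$

**Fits.** A *fit* at layer $j$ under $p$ runs $p$ for $n$ fresh episodes and calls the oracle on their layer-$j$ observations. The value of $n$ is set in Appendix C. The *error* of a fit is the mean squared difference between the returned and true predictions.

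A *sign fit* uses $\gamma=0$ and an independent uniform $g\in\{\pm1\}^S$ for each observation. Its error equals $\mathbb E\|\widehat P_j(s_j,a_j)-P_j(s_j,a_j)\|^2$.

A context is *good* if every fit has error at most $\mathcal E/2$ conditionally on that context. If a fit runs an equal mixture of two policies, its error on a good context is at most $\mathcal E$ under each.

**Origins and nodes.** After exploring layer $j$, the algorithm fixes sets $\mathcal Y_j(s,a)$ of at most $1/\theta$ states. A transition from $(s,a)$ into $\mathcal Y_j(s,a)$ is *heavy*, and any other transition is *light*.

A trajectory has *origin* $o=(j,y)$ if its most recent light transition arrived at state $y$ in layer $j$. Its origin is $\bot$ if it has made no light transition. A *node* is a pair $z=(o,s)$ of origin and current state, and the nodes form an MDP. The *entry node* of $o=(j,y)$ is $z_o=(o,y)$ in layer $j$. For a measure $\nu$ on nodes, $\nu(s)$ denotes its state marginal.

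**Definition 4.1 (Certified occupancy measures).** Fix a node policy $\pi$ and estimates $\widehat P_j$ for $j<h$. For a measure $W$ on layer-$j$ nodes, define its trimmed heavy flow and its light flow by
$$\begin{aligned}
(\mathsf TW)(o,y)&=\sum_{s,a:\ y\in\mathcal Y_j(s,a)}W(o,s)\,\pi_j(a|o,s)\,\big(\widehat P_j(y|s,a)-\theta\zeta\big)_+,\\
(\mathsf LW)(y)&=\sum_{o,s,a:\ y\notin\mathcal Y_j(s,a)}W(o,s)\,\pi_j(a|o,s)\,\widehat P_j(y|s,a).
\end{aligned}$$
Let $\widehat F_1$ be the point mass at $(\bot,s^1)$. On old origins, let $\widehat F_{j+1}=\mathsf T\widehat F_j$. On a new origin $o=(j+1,y)$, let
$$\widehat F_{j+1}(z_o)=\big(\mathsf L\widehat F_j(y)-\alpha\big)\,\mathbf 1\{\mathsf L\widehat F_j(y)\ge2\alpha\}.$$
In layer $h$:

- a node $(o,s)$ is *strong* if $o\ne\bot$ and $\widehat F_h(o,s)\ge\beta$, and *weak* otherwise;
- a state is *robust* if its weak nodes have total $\widehat F_h$-mass at least $\alpha$;
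- a node is *certified* if it is strong or its state is robust.

Only a few origins can have badly overestimated mass. A robust state does not depend on those few. A strong node may depend on one of them, but then a competing policy seldom reaches that node either, since it must first take a low-probability transition.

**Lemma 4.5.** Let $F_j$ be the true node occupancy of $\pi$. Suppose $\mathbb E^\pi\|\widehat P_j-P_j\|^2\le\mathcal E$ for all $j<h$. Let $\mathcal U$ be the set of uncertified nodes of layer $h$.

1. $F_h(\mathcal U)\le5H\zeta$.
2. Let $\nu$ be a sub-probability measure on layer-$h$ nodes that gives each origin other than $\bot$ mass at most $2\theta$. Then
$$\sum_s\big(\nu(s)-\Lambda F_h(s)\big)_+\le\nu(\mathcal U)+3\zeta .$$

---

**Algorithm 1** (Layerwise exploration with certified occupancy measures)

*Exploration.* For $h=1,\dots,H$:

1. Let $\pi^1$ be the uniform node policy.
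2. For $i=1,\dots,I$:
   - (a) For each $j<h$, obtain $\widehat P_j$ from a sign fit at layer $j$ under $\frac12\pi^i+\frac12p_j$.
   - (b) Compute the uncertified set $\mathcal U_i$ of $\pi^i$, and set $\widehat V_h=\mathbf 1_{\mathcal U_i}$.
   - (c) For $j=h-1,\dots,1$, obtain $\check P_j$ from a fit at layer $j$ under the same mixture, with $\gamma=0$ and
   $$g_{s,a}(y)=\mathbf 1\{y\notin\mathcal Y_j(s,a)\}\,\widehat V_{j+1}(z_{(j+1,y)}).$$
   Let $\widehat Q_j((o,s),a)$ be the following quantity clipped to $[0,1]$:
   $$\sum_{y\in\mathcal Y_j(s,a)}\widehat P_j(y|s,a)\,\widehat V_{j+1}(o,y)+\langle\check P_j(s,a),g_{s,a}\rangle .$$
   Set $\widehat V_j(z)=\langle\pi^i_j(\cdot|z),\widehat Q_j(z,\cdot)\rangle$.
   - (d) For $j<h$, set $\pi^{i+1}_j(a|z)\propto\pi^i_j(a|z)\exp(\zeta\widehat Q_j(z,a))$. Later layers stay uniform.
3. Let $p_h$ be the uniform mixture of $\pi^1,\dots,\pi^I$.
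4. Obtain $\bar P_h$ from a sign fit at layer $h$ under $p_h$. Set $\mathcal Y_h(s,a)=\{y:\bar P_h(y|s,a)\ge\theta\}$.

*Planning.* Set $\widetilde V_{H+1}=0$. For $h=H,\dots,1$, fit layer $h$ under $p_h$ with the test $(1,\widetilde V_{h+1})/H$. Let $\widetilde Q_h$ be $H$ times the returned prediction, and let $\widetilde V_h=\max_a\widetilde Q_h$. Output the greedy policy.

---

## 5 Sample Complexity Analysis

Each theorem rests on one further lemma. We sketch them here and give full proofs in Appendix C.

A call in the null run is *exposing* if $M_\star$ has strictly smaller loss than every decoy. The real run agrees with the null run until the first exposing call. For a given call, let $\ell_i$ and $L_i$ be the total losses of $M_0$ and $M_\star$ on observation $i$.

**Lemma 5.1.** Condition on a null transcript with at most $T$ episodes, distinct contexts and zero rewards. Suppose that the losses $L_i$ are independent across episodes, and that for every $i$ and $\tau>0$,
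$$\mathbb E\exp\big(\lambda(\min\{\ell_i,\tau\}-L_i)/\tau\big)\le1+\kappa .$$
Then the call is exposing with probability at most $\exp(\kappa T-\lambda K/H)$.

*Proof sketch.* Some decoy erases the $K$ largest reference losses. In units of the $K$-th largest loss, the true model must gain $K$ to beat it. An exponential moment bound shows that this takes on the order of $K/(H\kappa)$ episodes.

**Lemma 5.2.** On a good context, every Markov policy $\pi^\circ$, layer $h$ and function $e$ from state-action pairs to $[0,1]$ satisfy
$$\mathbb E^{\pi^\circ}e(s_h,a_h)\le13H^2\zeta+\sqrt{\Lambda A\cdot\mathbb E^{p_h}e(s_h,a_h)^2}.$$

*Proof sketch.* Exponential weights tries to reach uncertified nodes, yet each iterate seldom reaches its own. So no policy reaches them often on average, and Lemma 4.5 turns this into coverage.

The heavy part of each backup has at most $1/\theta$ terms, so evaluating it needs $\mathcal E\lesssim\theta/(SA)$. The light part erases the origin, so one scalar regression handles it. The certificate needs $\mathcal E\lesssim1/(S^2\theta)$. Balancing the two requirements gives $\Gamma$.

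## 6 Extension: Reward-Free Learning with Least Squares

We use the formulation of Qian et al. (2024). All models have zero reward, and the learner outputs a transition model $\widehat M$. It succeeds if
$$\mathbb E_c\big|V_\star(\pi_c,c;R)-V_{\widehat M}(\pi_c,c;R)\big|\le\varepsilon \tag{2}$$
for all Markov policies $\{\pi_c\}$ and all context-dependent rewards $R$ whose total along any trajectory lies in $[0,1]$. Proofs are in Appendix D.

**Theorem 6.1.** For $\varepsilon,\delta\in(0,1/2)$, a least squares learner achieves (2) with probability at least $1-\delta$ using $S^2A\log(|\mathcal M|/\delta)\cdot\mathrm{poly}(H,1/\varepsilon,\log A)$ episodes and $\mathrm{poly}(H,1/\varepsilon,\log A)$ calls.

**Theorem 6.2.** There is a universal constant $c_1>0$ such that the following holds. Let $S\ge1/c_1$, $K\ge1$, $0<\varepsilon\le c_1$, $H\ge\log_AS+3$, and
$$1\le T\le \frac{c_1KS^2A}{H\varepsilon^2}.$$
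Every least squares learner with $T$ episodes and at most $c_1e^{c_1K/H}$ calls fails (2) with probability at least $0.9$ on some realizable instance with $\log|\mathcal M|=O(K\log(KSA/\varepsilon))$.

## 7 Discussion

**Accuracy and horizon.** Our bounds are tight in $S$, $A$ and $\log|\mathcal M|$ up to logarithms. The polynomial in $H$ and $1/\varepsilon$ in Theorem 4.2 is large and does not yield $\sqrt T$ regret. The best least squares regret for $T\gg\Gamma\log|\mathcal M|$ is not determined here.

**Number of calls.** Algorithm 1 makes many calls per layer. We do not know whether a constant number per layer can attain the exponent $3/2$.

**Other uses of the square loss.** Our lower bounds concern fitting a model's one-step conditional means to labels that were actually observed. They do not cover invented labels, multi-step predictions, or regression over a nonlinear transform of the class, as in contrastive estimation.

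## References

- A. Agarwal, M. Henaff, S. Kakade and W. Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. Yang (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- E. Even-Dar, S. Kakade and Y. Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- D. Foster and A. Krishnamurthy (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.
- N. Golowich, A. Moitra and D. Rohatgi (2024). Exploration is harder than prediction. arXiv:2404.03774.
- H. Hu, J. Qian and D. Simchi-Levi (2026). Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393.
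- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- O. Levy and Y. Mansour (2022). Learning efficiently function approximation for contextual MDP. arXiv:2203.00995.
- O. Levy and Y. Mansour (2023). Optimism in face of a context. arXiv:2207.11126.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour (2026a). Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour (2026b). Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355.
- H. Luo, C.-Y. Wei and C.-W. Lee (2021). Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*.
- Z. Mhammedi, D. Foster and A. Rakhlin (2023). Representation learning with multi-step inverse kinematics. *ICML*.
- L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
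- J. Qian, H. Hu and D. Simchi-Levi (2024). Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. arXiv:2405.17796.
- D. Rohatgi and D. Foster (2025). Necessary and sufficient oracles. arXiv:2502.08632.
- D. Simchi-Levi and Y. Xu (2022). Bypassing the monster. *Mathematics of Operations Research*.

## A Technical Tools

The following facts are standard.

**Lemma A.1 (Least squares).** Take $n$ i.i.d. observation-test pairs, with each test independent of $(r,y)$ given the row. Suppose all labels and predictions lie in $[-1,1]$. With probability at least $1-\delta$, the oracle's output satisfies
$$\mathbb E(f_{\widehat M}-f_{M_\star})^2\le40\log(|\mathcal M|/\delta)/n.$$

*Proof.* Fix $M$ and let $v=\mathbb E(f_M-f_{M_\star})^2$. Its excess loss on one sample has mean $v$, absolute value at most $4$ and second moment at most $16v$. By Bernstein's inequality, its total excess loss is nonpositive with probability at most $e^{-nv/40}$. Take a union bound over $\mathcal M$. ∎

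**Lemma A.2 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** Exponential weights on $A$ actions, with step size $\zeta$ and gains in $[0,1]$, has regret at most $(\log A)/\zeta+\zeta I/8$ over $I$ rounds.

**Lemma A.3 (Sampling without replacement).** Let $a,b\in\mathbb R^m$ have coordinate means $\bar a,\bar b$, and let $\sigma$ be a uniform permutation. Then
$$\mathrm{Var}\Big(\sum_ia_ib_{\sigma(i)}\Big)=\frac{\|a-\bar a\mathbf 1\|^2\,\|b-\bar b\mathbf 1\|^2}{m-1}\le\frac{\|a\|^2\,\|b-\bar b\mathbf 1\|^2}{m-1}.$$

## B Proofs from Section 4

**Proof of Lemma 4.3.** A row that is not on track never leads into $U_{h+1}$. Hence the row visited at layer $h$ is on track exactly when $(s_{h_0},a_{h_0},\dots,a_h)$ is a prefix of the key.

Fix the key. The likelihood of the observed states is then a product over $h_0\le h<H$. Its $h$-th factor is $\mathbf 1\{s_{h+1}\in U_{h+1}\}/k$ if the prefix matches, and $P^1_{U_{h+1},D_{h+1}}(s_{h+1})$ otherwise. This factor involves only $(U_{h+1},D_{h+1})$, and its prior mean is $1/S$ in both cases.

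So on a new context, the states and actions are independent of the key. This gives the reward probability. A zero reward excludes only the key that was played, so each prefix matches with posterior probability at most $1/(SA)$. Given the key, the posterior of $(U_{h+1},D_{h+1})$ is its prior reweighted by the $h$-th factor. This proves part 2.

The oracle's answers carry no further information, so the likelihood of the transcript factors over contexts. This proves part 1. ∎

**Proof of Lemma 4.4.** The claim is trivial if $\ell=0$, so assume $\ell>0$. Write $\rho=k/S$.

*Step 1: reduction to one dimension.* Let $v=G(P_0-e_y)$ and
$$b_s=\frac{\langle v,G(e_s-e_y)\rangle}{S\ell},\qquad X=\frac{\langle v,G(P-e_y)\rangle}{\ell}=S\langle P,b\rangle .$$
Then $b_y=0$ and $\sum_sb_s=1$. Cauchy–Schwarz gives $L\ge\ell X^2$. With $\mu=\min\{\ell,1\}$, it follows that $\mu-L\le\mu(1-X^2)$.

Put $\Phi(t)=e^{\lambda(1-t^2)}$. Jensen's inequality gives $\mathbb E[\Phi(X)^\mu]\le(\mathbb E\Phi(X))^\mu$, so it suffices to show
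$$\mathbb E\Phi(X)\le1+\omega^2\rho/S .$$

*Step 2: two bounds on $\Phi$.* Let $\varphi(t)=\min\{\lambda t,1\}$. Using $\cosh u\le e^{u^2/2}$,
$$\frac{\Phi(1+w)+\Phi(1-w)}2=e^{-\lambda w^2}\cosh(2\lambda w)\le e^{-\lambda w^2/2}\le1-\frac{\varphi(w^2)}3. \tag{3}$$
Moreover $\Phi(1)=1$, $\Phi'(1)=-2\lambda$, $\Phi''\le2\lambda$ and $\Phi\le1+2\lambda$. So any random variable $Z$ with $0\le1-\mathbb EZ\le\eta\le1$ satisfies
$$\mathbb E\Phi(Z)\le1+3\lambda\eta+\min\{2\lambda,\ \lambda\mathrm{Var}Z\}. \tag{4}$$

*Step 3: the cases.* Define
$$B=\omega^2\sum_{s\ne y}\Big(b_s-\frac1{S-1}\Big)^2,\qquad m=\varphi(B).$$
There are four cases. In each, the elements of the random sets other than $y$ are sampled uniformly without replacement from the other $S-1$ states.

| Case | Probability | $X$ |
|---|---|---|
| (a) $P=P^\omega_{U,D}$, $y\notin U\cup D$ | $(1-q)(1-2\rho)\ge\frac12$ | $1+\omega(b(D)-b(U))$ |
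| (b) $P=P^\omega_{U,D}$, $y\in D$ | $(1-q)\rho(1+\omega)$ | $1+\omega(b(D)-b(U))$ |
| (c) $P=P^\omega_{U,D}$, $y\in U$ | $(1-q)\rho(1-\omega)$ | $1+\omega(b(D)-b(U))$ |
| (d) $P$ uniform on $U\ni y$ | $q$ | $b(U)/\rho$ |

*Case (a).* Draw $J=\lfloor(S-1)/2\rfloor$ uniformly random disjoint ordered pairs $(d_i,u_i)$ of states other than $y$. Let the first $k$ pairs form $D$ and $U$. With $\xi_i=\omega(b_{d_i}-b_{u_i})$, we have $w:=X-1=\sum_{i\le k}\xi_i$.

Given the unordered pairs, $w$ is a Rademacher sum with variance $\sigma^2=\sum_{i\le k}\xi_i^2$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, $w^2\ge\sigma^2/2$ with conditional probability at least $1/12$. Hence $\mathbb E\varphi(w^2)\ge\mathbb E\varphi(\sigma^2)/24$.

Let $\Sigma=\sum_{i\le J}\xi_i^2$. Then $\Sigma\le2B$ always, and $\mathbb E\Sigma=2JB/(S-2)\ge B$. Concavity of $\varphi$ gives $\mathbb E\varphi(\Sigma)\ge m/2$.

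The $J$ indices can be covered by at most $1/\rho$ sets of size $k$. Since $\varphi$ is increasing and subadditive, exchangeability gives $\mathbb E\varphi(\Sigma)\le\mathbb E\varphi(\sigma^2)/\rho$. Therefore $\mathbb E\varphi(w^2)\ge\rho m/48$. As $w$ is symmetric, (3) yields
$$\mathbb E_a\Phi-1\le-\rho m/144 .$$

*Cases (b) and (c).* In case (b), $1-\mathbb EX=\omega/(S-1)$, and Lemma A.3 gives $\mathrm{Var}X\le2kB/(S-2)\le4\rho B$. Since $\rho\le\lambda$, (4) gives
$$\mathbb E_b\Phi-1\le\frac{3\lambda\omega}{S-1}+4\lambda m .$$
The laws of $X-1$ in (b) and (c) are mirror images. By (3), $\mathbb E_c\Phi-1\le-(\mathbb E_b\Phi-1)$. The two cases together therefore contribute at most $2\rho\omega$ times the displayed bound.

*Case (d).* Here $1-\mathbb EX=(S-k)/(k(S-1))\le1/k$. Lemma A.3 gives $\mathrm{Var}X\le2B/(\omega^2\rho)$. By (4),
$$\mathbb E_d\Phi-1\le\frac{3\lambda}k+\frac{2m}{\omega^2\rho}.$$

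*Step 4: summing.* Using $q\le\lambda\omega^2\rho^2$,
$$\mathbb E\Phi(X)-1\le\rho m\Big(-\frac1{288}+8\lambda+2\lambda\Big)+\omega^2\rho\Big(\frac{6\lambda}{S-1}+\frac{3\lambda^2}S\Big)\le\frac{\omega^2\rho}S. \qquad ∎$$

**Proof of Lemma 4.5.** Write $\Delta=\widehat P_j-P_j$. We use the inequality $(u-t)_+\le u^2/(4t)$ for $t>0$.

*Overestimated mass.* Summing over old origins,
$$\sum_{o,y}(\mathsf TF_j-F_{j+1})_+(o,y)\le\sum_{s,a}d_j^\pi(s,a)\sum_y\big(\Delta(y|s,a)-\theta\zeta\big)_+\le\frac{\mathcal E}{4\theta\zeta}. \tag{5}$$
The vector $\mathsf LF_j(y)-F_{j+1}(z_{(j+1,y)})$, indexed by $y$, is the $d_j^\pi$-average of the light parts of $\Delta$. Its squared norm is at most $\mathcal E$ by Jensen's inequality. So
$$\sum_y\big(\mathsf LF_j(y)-\alpha-F_{j+1}(z_{(j+1,y)})\big)_+\le\frac{\mathcal E}{4\alpha}. \tag{6}$$

Let $E_j=\sum_z(\widehat F_j-F_j)_+(z)$. We have $\widehat F_j\le F_j+(\widehat F_j-F_j)_+$. The operators $\mathsf T$ and $\mathsf L$ are linear and nonnegative, and together they do not increase total mass. Since $\theta\zeta\ge\alpha$, (5) and (6) give $E_{j+1}\le E_j+\mathcal E/(2\alpha)$. Hence
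$$E_j\le H\mathcal E/(2\alpha)\le\zeta . \tag{7}$$

*Part 1.* In each layer, trimming removes mass at most $\zeta$ from heavy transitions and at most $2\alpha S=2\zeta$ from light ones. So $\widehat F_h$ has total mass at least $1-3H\zeta$. Also $\widehat F_h(\mathcal U)\le S\alpha=\zeta$. By (7), the certified nodes have $F_h$-mass at least $1-3H\zeta-2\zeta$.

*Part 2.* Call an origin $o=(j,y)$ *depleted* if $F_j(z_o)<\widehat F_j(z_o)/2$. Then $\widehat F_j(z_o)\ge\alpha$, so $o$ contributes at least $\alpha/2$ to $E_j$. By (7) and (1), the number of depleted origins over all layers is at most
$$H^2\mathcal E/\alpha^2\le\zeta S^2/\Gamma\le\zeta/\theta .$$
Their total $\nu$-mass is thus at most $2\zeta$.

Let $\widetilde F_j$ be $0$ on depleted origins and $\widehat F_j/2$ elsewhere. It is at most $F_j$ at the start node and at every entry node, and it evolves by $\mathsf T$ on old origins. So (5) alone gives
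$$\Lambda\sum_z(\widetilde F_h-F_h)_+(z)\le\frac{\Lambda H\mathcal E}{4\theta\zeta}\le\zeta . \tag{8}$$

If $s$ is robust, deleting the depleted origins removes at most $\beta\zeta/\theta=\alpha/2$ from its weak nodes. Hence $\Lambda\widetilde F_h(s)\ge\Lambda\alpha/4=1\ge\nu(s)$.

If $(o,s)$ is strong and $o$ is not depleted, then $\Lambda\widetilde F_h(o,s)\ge\Lambda\beta/2=\theta/\zeta\ge\nu(o,s)$.

Every remaining node is uncertified or has a depleted origin. Thus $\sum_s(\nu(s)-\Lambda\widetilde F_h(s))_+\le\nu(\mathcal U)+2\zeta$, and (8) completes the proof. ∎

## C Proofs from Section 5

**Proof of Lemma 5.1.** Observations not used in the call have $\ell_i=L_i=0$. Let $\tau$ be the $K$-th largest $\ell_i$, or $0$ if there are fewer than $K$ observations. It is determined by the transcript.

All observations have distinct rows, so one decoy fits the $K$ observations with largest $\ell_i$ exactly and agrees with $M_0$ elsewhere. Its loss is $\sum_i\min\{\ell_i,\tau\}-K\tau$. If $\tau=0$, this is $0$ and the call is not exposing.

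Otherwise put $Y_i=(\min\{\ell_i,\tau\}-L_i)/\tau$. An exposing call has $\sum_iY_i>K$. Over the $H$ observations of one episode, Hölder's inequality gives $\mathbb E\exp(\frac\lambda H\sum Y_i)\le1+\kappa$. Independence across episodes and Markov's inequality finish the proof. ∎

**Proof of Theorem 4.1.** There are at most $(1+|\mathcal C|HS^2A)^K$ decoys, and $T,H\le K\Gamma$. This gives the bound on $\log|\mathcal M|$. Some context repeats with probability at most $0.005$.

*The case $A\le S$.* For small $c_0$, we have
$$k\le\lambda S,\qquad \frac1{SA}\le\lambda\Big(\frac kS\Big)^2,\qquad \kappa:=\frac k{S^2}\le\frac{202}\Gamma .$$
Let $\mathcal G$ be the event that the null run has distinct contexts, no reward and no exposing call.

Since $SA^{H-h_0+1}\ge A^{H-1}\ge K\Gamma$, some new context is rewarded with probability at most $c_0$. Now consider a call made while the contexts are distinct and the rewards are zero. The tests are fixed given the transcript. Lemma 4.3, and Lemma 4.4 applied to $G/\sqrt\tau$, verify the hypothesis of Lemma 5.1 in layers $h_0\le h<H$. In the other layers it holds because $\ell_i=0$.

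The call is therefore exposing with probability at most $e^{\kappa T-\lambda K/H}\le e^{-\lambda K/(2H)}$. A union bound over the calls gives $\Pr(\mathcal G^c)\le0.005+2c_0\le0.01$.

*The case $A>S$.* Here $\Gamma\le2SA$. In both $M_0$ and $M_\star$, let the state stay fixed from layer $h_0$ to layer $H$. In $M_\star$, one uniformly random state-action pair of layer $H$ pays $1$, chosen independently for each context. Define the decoys from $M_0$ as before.

In the null run, a new context is rewarded with probability $1/(SA)$. The expected number of such episodes is at most $2c_0K$. Let $\mathcal G$ be the event that the contexts are distinct and at most $K$ episodes are rewarded. Again $\Pr(\mathcal G^c)\le0.01$. On $\mathcal G$, one decoy fits every observation exactly, so no call is exposing.

*Conclusion.* In both cases the real and null runs coincide on $\mathcal G$. The expected reward per episode is thus at most $0.01+1/(SA)$.

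The output of the null run is independent of the hidden data of unseen contexts. So the real output has expected value at most $0.01+T/|\mathcal C|+1/(SA)$.

These two bounds sum to less than $0.1$. Hence, for some draw of the hidden data, both quantities are at most $0.1$. Since $V_\star\equiv1$, the theorem follows. ∎

**Proof of Lemma 5.2.** Call a light transition *mislabeled* if its true probability exceeds $2\theta$. Define sub-probability measures on nodes as follows.

- $\nu_1$ is the point mass at $(\bot,s^1)$.
- $\mu_h$ is $\nu_h$ scaled at each state so that $\mu_h(s)=\min\{\nu_h(s),\Lambda d_h^{p_h}(s)\}$.
- $\nu_{h+1}$ is $\mu_h$ advanced one step under $\pi^\circ$ and $P_h$, with mislabeled transitions discarded.

These measures are dominated by the occupancies of $\pi^\circ$. Each origin other than $\bot$ is entered with mass at most $2\theta$ and never gains mass. Since $p_h$ acts uniformly in layer $h$,
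$$\mu_h(s)\,\pi^\circ_h(a|s)\le\Lambda A\,d_h^{p_h}(s,a). \tag{9}$$
By (9) and Cauchy–Schwarz, it suffices to show that each layer loses mass at most $13H\zeta$.

*Discarding.* A mislabeled transition has $\bar P_h<\theta<P_h/2$, so $P_h\le2(\bar P_h-P_h)^2/\theta$. By (9) and (1), the discarded mass is at most $2\Lambda A\mathcal E/\theta\le\zeta$.

*Scaling.* Fix an iteration $i$ of stage $h$. Write $P_j\widehat V_{j+1}$ for the true backup in the node MDP. It lies in $[0,1]$, so clipping does not increase the error. As $|\mathcal Y_j(s,a)|\le1/\theta$, for every origin $o$,
$$\big|\widehat Q_j-P_j\widehat V_{j+1}\big|((o,s),a)\le e_j(s,a):=\theta^{-1/2}\|(\widehat P_j-P_j)(s,a)\|+|\langle(\check P_j-P_j)(s,a),g_{s,a}\rangle| .$$
The mean of $e_j^2$ is at most $4\mathcal E/\theta$ under both $\pi^i$ and $p_j$. By (9) and (1), the integral of $e_j$ is at most $\sqrt{4\Lambda A\mathcal E/\theta}\le\zeta$ under both $d_j^{\pi^i}$ and $\mu_j\pi_j^\circ$.

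Telescoping along $\pi^i$ and using part 1 of Lemma 4.5 gives
$$\widehat V_1(\bot,s^1)\le5H\zeta+H\zeta=6H\zeta .$$
All values are nonnegative and $\mu_j\le\nu_j$. So for $j<h$,
$$\langle\nu_{j+1},\widehat V_{j+1}\rangle\le\langle\nu_j,\widehat V_j\rangle+\sum_z\mu_j(z)\big\langle\pi_j^\circ(\cdot|z)-\pi^i_j(\cdot|z),\widehat Q_j(z,\cdot)\big\rangle+\zeta .$$
Sum over $j$ and average over $i$. The measures $\mu_j$ do not depend on $i$, and Lemma A.2 bounds the average regret at each node by $2\zeta$. Therefore
$$\frac1I\sum_i\nu_h(\mathcal U_i)\le9H\zeta .$$
By convexity of $t\mapsto t_+$ and part 2 of Lemma 4.5, scaling removes mass
$$\sum_s\big(\nu_h(s)-\Lambda d_h^{p_h}(s)\big)_+\le\frac1I\sum_i\sum_s\big(\nu_h(s)-\Lambda d_h^{\pi^i}(s)\big)_+\le12H\zeta. \qquad ∎$$

**Proof of Theorem 4.2.** The algorithm makes at most $N=4H^2I$ fits. Take
$$n=\Big\lceil\frac{160N\log(N|\mathcal M|/\delta)}{\varepsilon\mathcal E}\Big\rceil .$$
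Then $Nn$ has the claimed order. Given the past, each fit satisfies the hypotheses of Lemma A.1. With probability at least $1-\delta$, all fits have error at most $\varepsilon\mathcal E/(4N)$. By Markov's inequality and a union bound, the contexts that are not good then have mass at most $\varepsilon/2$.

Fix a good context and let $b_h=\widetilde Q_h-r_h-P_h\widetilde V_{h+1}$. Then $|b_h|\le H$ and $\mathbb E^{p_h}(b_h/H)^2\le\mathcal E$. Lemma 5.2 gives $\mathbb E^\pi|b_h|\le14H^3\zeta$ for every Markov policy $\pi$.

For an optimal policy $\pi_\star$ and the greedy policy $\widetilde\pi$, telescoping gives
$$V_\star(c)-\widetilde V_1(s^1)\le-\sum_h\mathbb E^{\pi_\star}b_h,\qquad \widetilde V_1(s^1)-V_\star(\widetilde\pi,c)=\sum_h\mathbb E^{\widetilde\pi}b_h .$$
So the suboptimality on a good context is at most $28H^4\zeta=\varepsilon/2$. The running time is treated in Appendix E. ∎

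## D Proofs from Section 6

**Proof of Theorem 6.1.** Run the exploration phase with $\mathcal E=\zeta^3/(32H^2S^2A)$ and the corresponding $n$, and output $\{\bar P_h\}$. This $\mathcal E$ is no larger than before, so Lemma 5.2 still applies.

Let $e_h=\frac12\|\bar P_h-P_h\|_1$. On a good context, $\mathbb E^{p_h}e_h^2\le S\mathcal E/4$. Hence $\mathbb E^\pi e_h\le14H^2\zeta$ for every Markov policy $\pi$. Coupling the two models step by step bounds the total variation distance between their trajectory laws by $14H^3\zeta\le\varepsilon/2$. With probability at least $1-\delta$, the other contexts have mass at most $\varepsilon/2$. ∎

**Proof of Theorem 6.2.** Let $k=\lfloor\lambda S\rfloor$, $\rho=k/S$ and $\omega=3\varepsilon/\rho\le1$. Use $100\max\{T^2,\lceil\varepsilon^{-2}\rceil\}$ equally likely contexts. Keep $M_0$ and the decoys of Section 4.2 that have zero reward.

For each context, draw $(s^\star,a^\star)$ and disjoint $k$-sets $U,D$ independently and uniformly. The true model agrees with $M_0$, except that $(s^\star,a^\star)$ in layer $h_0$ follows $P^\omega_{U,D}$.

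On a new context in the null run, the state $y$ at layer $h_0+1$ is uniform whether or not the hidden pair was played. So, given a transcript with distinct contexts, the visited row has law $\mathcal P(y,0,\omega)$ with probability $1/(SA)$, and equals $P_0$ otherwise. The hidden data remain independent across contexts. By Lemma 4.4, Lemma 5.1 applies with
$$\kappa=\frac{\omega^2\rho}{S^2A}=O\Big(\frac{\varepsilon^2}{S^2A}\Big).$$
For small $c_1$, the real and null runs therefore agree with probability at least $0.98$.

Let $\pi_c$ go to $s^\star$ and play $a^\star$. Let $R$ pay $1$ on $D$ in layer $h_0+1$. The true value is $\rho(1+\omega)$.

Condition on the null transcript. On an unseen context, $D$ is independent of $\widehat M$ and $\pi_c$, so the predicted value has mean $\rho$. The absolute errors on unseen contexts are thus independent, lie in $[0,1]$, and have mean at least $3\varepsilon$.

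Their contribution to the left side of (2) has mean at least $2.97\varepsilon$ and standard deviation at most $\varepsilon/20$. By Chebyshev's inequality, it exceeds $\varepsilon$ with probability at least $0.99$. Averaging over the hidden data gives the required instance. ∎

## E Computation

Algorithm 1 stores only the models returned by the oracle. When a context arrives, it evaluates these models on that context and replays its earlier steps to recover the current policy and tests.

Each layer has $O(HS^2)$ nodes. The occupancy measures, certificates, backups and policy updates are explicit sums over nodes, actions and next states. An episode therefore takes $\mathrm{poly}(H,S,A,1/\varepsilon)$ arithmetic operations and model evaluations. The exploration policies remember only the current origin, and the output policy is Markov.
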